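# HIDDEN MULTI-MEMORY STRUCTURE OF RANDOM LINEAR ECHO STATE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines when a large noisy linear echo-state network, with bi-orthogonally invariant connectivity of gain $\sigma<1$, has the same limiting training error on every task as a bank of uncoupled orthogonal blocks. The blocks can only have radii $\sigma,\sigma^2,\sigma^3,\ldots$, and the signs of an explicit sequence decide whether they exist. They always exist for Gaussian connectivity, and never when the limiting singular values take finitely many (at least two) values, all positive. When they do not exist, the dense network beats every such bank on an explicit task.

***Index Terms***— Neural networks, ESN, Fisher memory, random matrix theory, free probability.

## 1. INTRODUCTION

An echo-state network (ESN) [1] stores its recent inputs in a recurrent layer whose connectivity matrix $W$ is never trained. Dense random matrices are the traditional choice for $W$, although rings are cheaper and often perform as well [2]. Without internal noise, a linear network may be diagonalized [3], or approximated arbitrarily well by a larger ring [4]. With noise at the nodes such reductions are no longer harmless, because a change of basis deforms the noise.

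Couillet, Wainrib, Sevi and Tiomoko Ali [5, 6] showed that, for $W$ invariant under left and right orthogonal multiplication, the training error of a large noisy network depends on $W$ only through the Fisher memory curve of [7]. They point to two ways of shaping this curve. One is to choose the singular values of $W$. The other is to build a *multi-memory* network $\operatorname{diag}(\sigma_1Z_1,\ldots,\sigma_LZ_L)$ out of Haar matrices. We ask whether the first construction is a disguised form of the second.

The memory curve is explicit for normal matrices [7, 8]. For non-normal invariant matrices it has, to our knowledge, remained an unevaluated trace involving the inverse noise covariance. The closest results concern the spectrum of that covariance. Zavatone-Veth [9] obtains a functional equation for it in the Gaussian case, and Belinschi, Kołodziejek and Szpojankowski [10] study a related free fixed-point equation by subordination. The memory curve further depends on the position of the covariance relative to the powers of $W$.

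We consider $n$ nodes and $T$ training samples with $n/T\to c<1$, a random input vector, and a connectivity of gain $\sigma<1$ with no outlying singular values. We compute the memory curve for every limiting singular value law, and obtain a necessary and sufficient condition for an equivalent multi-memory network to exist. In particular, a Gaussian network with $n^2$ weights asymptotically trains exactly like $n$ nodes wired into disjoint rings with weights $\sigma,\sigma^2,\sigma^3,\ldots$ For other laws the answer may be negative at every gain, or may depend on the gain.

## 2. MAIN RESULTS

### 2.1. Generic W

The state $x_t\in\mathbb R^n$ evolves from the infinite past according to

$$x_{t+1}=Wx_t+mu_{t+1}+\eta\varepsilon_{t+1}.$$

Here $\eta>0$, the $\varepsilon_t$ are independent standard Gaussian vectors, and $m$ is uniform on the unit sphere. The noise, $m$ and $W$ are independent.

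A *task* is a deterministic input $(u_t)$ with $\sum_tu_t^2=O(T)$, together with a target $r\in\mathbb R^T$ with $\|r\|^2=O(T)$. With $X=[x_0,\ldots,x_{T-1}]$, the training mean-square error (MSE) is

$$E_\eta(u,r)\equiv\min_{\omega\in\mathbb R^n}\frac1T\|r-X^{\mathsf T}\omega\|^2 .$$

Let $S_0\equiv\sum_{k\ge0}W^k(W^k)^{\mathsf T}$, and let $U\equiv T^{-1/2}\{u_{t-k}\}$ have rows $k\ge0$ and columns $0\le t<T$.

**Assumption 1 (Large $n,T$ limit)** *As $n,T\to\infty$,*

1. *$n/T\to c\in[0,1)$;*
2. *for some constants $C$ and $\rho<1$, with probability tending to one, $\|W^k\|\le C\rho^k$ for all $k$;*
3. *$\frac1n\operatorname{tr}\big((W^k)^{\mathsf T}S_0^{-1}W^l\big)\to\delta_{kl}D_k$ in probability for all $k,l\ge0$, with $D_k$ deterministic.*

The sequence $(D_k)$ is the memory curve. It decays exponentially, and $\sum_kD_k=1$ by the definition of $S_0$.

The next formula is that of [5, Corollary 1], where $\|W\|<1$ is assumed. That condition excludes Gaussian networks of gain $\sigma\ge1/2$, so we prove the version that we need.

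**Theorem 1 (Asymptotic MSE)** *Under Assumption 1, for every task and with $D\equiv\operatorname{diag}(D_0,D_1,\ldots)$,*

$$E_\eta(u,r)-(1-c)\frac1Tr^{\mathsf T}\big(I_T+\eta^{-2}U^{\mathsf T}DU\big)^{-1}r\to0\quad\text{in probability.}$$

**Proof 1** By conditioning and passing to subsequences, we may take $W$ deterministic. By rescaling $u$, we may take $\eta=1$. Then $X/\sqrt T=Y+MU$, where $M=[m,Wm,\ldots]$ and $Y$ is the Gaussian noise part.

*Step 1: smallest singular value.* The noise has spectral density $(I-e^{i\theta}W)^{-1}(I-e^{i\theta}W)^{-*}$. This density, and hence the covariance of the entries of $\sqrt TY$, lies between two fixed positive multiples of the identity. So $\sqrt TY$ is, in law, a fixed multiple of a standard Gaussian matrix plus an independent matrix.

For $B$ independent of $Y$, put $G_B=((Y+B)(Y+B)^{\mathsf T})^{-1}$. For a fixed unit vector $v$, the quantity $1/v^{\mathsf T}G_Bv$ is the squared distance from one row to the span of the others, in a basis starting with $v$. It therefore stochastically dominates a fixed multiple of $\chi^2_{T-n+1}/T$. With $p=\lfloor(T-n+1)/4\rfloor$, this gives $\mathbb E(v^{\mathsf T}G_Bv)^p\le C^p$.

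Now average over $v$ on the sphere, and use $\mathbb E|v_1|^{2p}\ge p!/(n+2p)^p\ge C^{-p}$. We obtain $\mathbb E\|G_B\|^p\le C^p$. Thus every fixed moment of $\|G_B\|$ is bounded, uniformly in $B$.

*Step 2: the noise alone.* Put $G=G_0$, $H=Y^{\mathsf T}G$, $P=HY$ and $Q=I_T-P$, so that

$$dH=Q\,dY^{\mathsf T}G-H\,dY\,H .$$

As in [5], we use Gaussian integration by parts and the Poincaré inequality [11]. Both are justified by Step 1, on replacing $YY^{\mathsf T}$ with $YY^{\mathsf T}+\epsilon I$ and letting $\epsilon\downarrow0$.

Write $Y=\sum_{\alpha}[\varepsilon_t]_iY_\alpha$, where $\alpha=(i,t)$ and $Y_\alpha=T^{-1/2}\sum_kW^ke_ie_{t+k}^{\mathsf T}$. Time basis vectors outside the training window are zero. With $[J^q]_{ij}=\delta_{i+q,j}$, define

$$\begin{aligned}
\mathcal S[\Theta]&\equiv\sum_\alpha Y_\alpha\Theta Y_\alpha^{\mathsf T}=\sum_{k,l}\tfrac1T\operatorname{tr}(\Theta J^{k-l})\,W^k(W^l)^{\mathsf T},\\
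\tilde{\mathcal S}[F]&\equiv\sum_\alpha Y_\alpha^{\mathsf T}FY_\alpha=\sum_{k,l}\tfrac1T\operatorname{tr}\big((W^k)^{\mathsf T}FW^l\big)\,J^{l-k}.
\end{aligned}$$

The remaining contraction is

$$\sum_\alpha Y_\alpha HY_\alpha=\frac1T\sum_{k,l}W^k(W^l)^{\mathsf T}H^{\mathsf T}J^{l-k},$$

and has norm at most $C\|H\|/T$. Integrating by parts in $I_n=\mathbb E[YH]$ and $\mathbb EP=\mathbb E[HY]$ thus yields, in operator norm,

$$I_n=\mathbb E\big[\mathcal S[Q]G\big]+O(T^{-1}),\qquad I_T-\mathbb EQ=\mathbb E\big[Q\tilde{\mathcal S}[G]\big]+O(T^{-1}).$$

By the Poincaré inequality, $\frac1T\operatorname{tr}(QJ^q)$, $\frac1n\operatorname{tr}(FG)$ and $v^{\mathsf T}Qv'$ have variance $O(1/T)$, uniformly in $q$ and in bounded $F,v,v'$. Hence, with $\mathcal R=\tilde{\mathcal S}[\mathbb EG]$ and $\tilde{\mathcal R}=\mathcal S[\mathbb EQ]$,

$$\mathbb EQ=(I_T+\mathcal R)^{-1}+o(1),\qquad \mathbb EG=\tilde{\mathcal R}^{-1}+o(1).$$

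Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $\mathcal R$, which are nonnegative and bounded. The map $\mathcal S$ is positive and $\mathcal S[I_T]=S_0$. So, up to $o(1)$, the matrix $\mathbb EG$ lies between $(1+\lambda_-)S_0^{-1}$ and $(1+\lambda_+)S_0^{-1}$. The map $\tilde{\mathcal S}$ is also positive, and $\tilde{\mathcal S}[S_0^{-1}]=cI_T+o(1)$ by Item 3. Therefore

$$c(1+\lambda_-)-o(1)\le\lambda_-\le\lambda_+\le c(1+\lambda_+)+o(1).$$

This forces $\lambda_\pm\to c/(1-c)$, whence

$$\mathbb EQ=(1-c)I_T+o(1),\qquad \mathbb EG=(1-c)^{-1}S_0^{-1}+o(1).\tag{1}$$

*Step 3: the input.* Keeping only the first $K$ lags changes $MU$ by $O(\rho^K)$ in norm. By Step 1 it changes $\sqrt{E_\eta}$ by $O_P(\rho^K)$, and it changes the claimed formula by $O(\rho^{2K})$. We may thus assume that $M$ has a fixed number of columns.

Put $\hat r=r/\sqrt T$, $g=M^{\mathsf T}\omega$ and $z=Y^{\mathsf T}\omega-P(\hat r-U^{\mathsf T}g)$. The quantity to be minimized is $\|Q(\hat r-U^{\mathsf T}g)\|^2+\|z\|^2$, and

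$$g=(HM)^{\mathsf T}(z+\hat r-U^{\mathsf T}g).$$

Since $m$ is uniform and independent of $Y$, both $(HM)^{\mathsf T}\hat r$ and $(HM)^{\mathsf T}U^{\mathsf T}$ are $o_P(1)$. So, with probability tending to one, $\omega\mapsto z$ is an affine bijection onto the range of $P$. Moreover $g=(HM)^{\mathsf T}z+o_P(1)$ uniformly on $\|z\|\le\|\hat r\|$, which is the only region that matters for the minimum.

By (1) and the variance bounds, $(HM)^{\mathsf T}HM=M^{\mathsf T}GM\to D/(1-c)$ in probability. Likewise $Q$ acts as $(1-c)I_T$ in bilinear forms involving $\hat r$ and the rows of $U$. Hence

$$E_\eta(u,r)=(1-c)\min_y\big\{\|\hat r-U^{\mathsf T}D^{1/2}y\|^2+\|y\|^2\big\}+o_P(1),$$

which is the stated formula. ∎

Call an input *white* if $UU^{\mathsf T}\to I$ entrywise. An impulse $u_t=\sqrt T\delta_{t0}$ is an example, as is a typical realization of white noise on $|t|<T$. For a white input and $r_t=\sum_{k<K}b_ku_{t-k}$, Theorem 1 gives

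$$E_\eta(u,r)\to(1-c)\sum_{k<K}\frac{\eta^2b_k^2}{\eta^2+D_k}.\tag{2}$$

We call two sequences of networks *equivalent* if the difference of their training errors vanishes in probability for every task, every $\eta>0$ and every $c\in[0,1)$. Under Assumption 1, Theorem 1 and (2) show that this holds exactly when their memory curves coincide.

A *multi-memory network* is $W=\operatorname{diag}(\sigma_1Z_1,\ldots,\sigma_LZ_L)$ with the following properties:

- each $Z_\ell$ is a Haar orthogonal matrix or a cyclic shift (a ring), of size $n_\ell$, and $L=o(n)$;
- the radii $\sigma_\ell\ge0$ are bounded away from one;
- $\sum_\ell\frac{n_\ell}n\delta_{\sigma_\ell^2}$ converges weakly to a probability measure $\pi$.

Here $S_0^{-1}=I-WW^{\mathsf T}$, and $n_\ell^{-1}\operatorname{tr}Z_\ell^q$ vanishes in mean as $n_\ell\to\infty$, for each $q\ne0$. So Assumption 1 holds, with the curve

$$D_k^\pi\equiv\int(1-t)t^k\,\pi(dt).\tag{3}$$

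### 2.2. Non-Hermitian random W

**Assumption 2 (Invariant connectivity)** *$W=\sigma V$ with gain $\sigma\in(0,1)$, where the law of $V$ is invariant under left and right orthogonal multiplication. Almost surely, the eigenvalue distribution of $VV^{\mathsf T}$ converges to a compactly supported law $\mu$ of mean one, and the largest distance from an eigenvalue to $\operatorname{supp}\mu$ tends to zero.*

We write $s\equiv\sigma^2$ and $a^*\equiv1-\mu(\{0\})$. Define $\varphi$ on $(0,a^*)$ through a parameter $\zeta>0$, by

$$a=\int\frac{t\,\mu(dt)}{t+\zeta},\qquad \varphi(a)\equiv\frac{1-a}{a\zeta}=\frac1a\int\frac{\mu(dt)}{t+\zeta}.\tag{4}$$

This is Voiculescu's S-transform of $\mu$, evaluated at $-a$. It is nondecreasing, because $1/\varphi$ is the mean of $\mu$ reweighted by $(t+\zeta)^{-1}$. It is real analytic on $[0,a^*)$, with

$$\varphi(a)=1+\beta_1a+\beta_2a^2+\cdots,\qquad \beta_1=\operatorname{Var}(\mu).$$

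**Theorem 2 (Memory curve)** *Under Assumption 2, Items 2–3 of Assumption 1 hold. Put $a_k\equiv\sum_{j\ge k}D_j$. Then $(D_k)$ is the unique positive sequence with $a_0=1$, $a_1<a^*$ and*

$$D_{k+1}=\frac{\sigma^2}{\varphi(a_{k+1})}\,D_k,\qquad k\ge0.\tag{5}$$

*Moreover $a_k=A(\sigma^{2k})$ for all large $k$, where $A$ is real analytic near zero and $A(0)=0<A'(0)$.*

**Proof 2** *Step 1: the free limit.* By strong asymptotic freeness [12], normalized traces and norms of polynomials in $W,W^{\mathsf T}$ converge almost surely to those of $w=\mathsf vh$. Here $\mathsf v$ is a Haar unitary, free from $h\ge0$ under a trace $\tau$, and $h^2/s$ has law $\mu$.

The spectral radius of $w$ is $\tau(h^2)^{1/2}=\sigma$ [13]. Some power of $w$ thus has norm below one, which gives Item 2. The matrix $S_0^{-1}$ is then uniformly approximable by polynomials. So the trace in Item 3 converges to $\tau(w^{*k}S^{-1}w^l)$, where $S=\sum_jw^jw^{*j}$. This vanishes for $k\neq l$, by invariance under $\mathsf v\mapsto e^{i\theta}\mathsf v$.

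The variables $h_j=\mathsf v^jh\mathsf v^{-j}$ are free, and $w^k=h_1\cdots h_k\mathsf v^k$. Let $\mathcal B_k$ be the von Neumann algebra generated by $\{h_j:j>k\}$, and put $\Gamma_k=\mathsf v^kS\mathsf v^{-k}\in\mathcal B_k$. Then

$$\Gamma_k=1+h_{k+1}\Gamma_{k+1}h_{k+1},\qquad D_k=\tau(h_k\cdots h_1\Gamma_0^{-1}h_1\cdots h_k).$$

*Step 2: subordination.* Let $h$ be free from $\mathcal B$, let $\Gamma\in\mathcal B$ be positive and invertible, and let $y>0$. Biane's theorem [14] provides $z>0$ such that the conditional expectation onto $\mathcal B$ satisfies

$$\mathbb E_{\mathcal B}\big[(1+\Gamma^{1/2}h^2\Gamma^{1/2}/y)^{-1}\big]=(1+\Gamma/z)^{-1}.$$

Subtracting from one and conjugating by $\Gamma^{-1/2}$ gives

$$\mathbb E_{\mathcal B}\big[h(y+h\Gamma h)^{-1}h\big]=(z+\Gamma)^{-1}.\tag{6}$$

In particular,

$$a\equiv\tau\big(h\Gamma h(y+h\Gamma h)^{-1}\big)=\tau\big(\Gamma(z+\Gamma)^{-1}\big)\in(0,a^*).\tag{7}$$

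At $-a$, the S-transforms of $h\Gamma h$, $\Gamma$ and $h^2$ equal $\frac{1-a}{ay}$, $\frac{1-a}{az}$ and $\varphi(a)/s$. The first is the product of the other two [15], so $z=y\varphi(a)/s$.

Start from $z_0=0$, and apply (6) repeatedly with $y=1+z_k$, $h=h_{k+1}$ and $\Gamma=\Gamma_{k+1}$. By induction,

$$\mathbb E_{\mathcal B_k}\big[h_k\cdots h_1\Gamma_0^{-1}h_1\cdots h_k\big]=(z_k+\Gamma_k)^{-1},$$

so that $D_k=\tau((z_k+S)^{-1})$.

Set $\tilde a_k=\tau(S(z_k+S)^{-1})=1-z_kD_k$. By (7), $\tilde a_{k+1}=1-(1+z_k)D_k=\tilde a_k-D_k$. Since $\tilde a_0=1$, we have $\tilde a_k=a_k$. We have thus obtained

$$z_{k+1}D_{k+1}=(1+z_k)D_k,\qquad z_{k+1}=(1+z_k)\varphi(a_{k+1})/s,\tag{8}$$

and (5) follows.

For uniqueness, note that $a_{k+1}=1-D_0-\cdots-D_k$ and that $\varphi$ is nondecreasing. A solution of (5) with a larger first term therefore has all its terms larger, and two such solutions cannot both sum to one.

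*Step 3: linearization.* By (8), $\xi_k=1/z_k$ tends to zero. Also $a_k=f(\xi_k)$, where $f(\xi)=\tau(\xi S(1+\xi S)^{-1})$ is analytic near zero and $f'(0)>0$. Equation (8) reads

$$\xi_{k+1}\varphi(f(\xi_{k+1}))=\frac{s\xi_k}{1+\xi_k}.$$

For large $k$ we thus have $\xi_{k+1}=g(\xi_k)$, with $g$ real analytic, $g(0)=0$ and $g'(0)=s\in(0,1)$. Koenigs' theorem [16] gives a real analytic $\psi$ with $\psi(0)=0$, $\psi'(0)=1$ and $g(\psi(x))=\psi(sx)$. Hence $\xi_k=\psi(x_0s^k)$ for large $k$ and some $x_0>0$. Take $A(x)=f(\psi(x_0x))$. ∎

Recursion (5) has a simple reading when $\mu$ is not a point mass. By [13], the eigenvalue distribution (Brown measure) of $w$ gives mass $t$ to the centered disc of squared radius $\sigma^2/\varphi(1-t)$. So $D_{k+1}/D_k$ is the squared eigenvalue modulus at the quantile $D_0+\cdots+D_k$. The share of memory already spent selects the eigenvalue that sets the current forgetting rate.

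The theorem also shows that no information on $\mu$ is lost in the memory curve. Indeed $\sigma^2=\lim D_{k+1}/D_k$, and (5) then gives the analytic function $\varphi$ on a sequence tending to zero.

**Corollary 1 (Identifiability)** *Two networks satisfying Assumption 2 are equivalent if and only if they have the same $\sigma$ and $\mu$.*

### 2.3. Equivalent multi-memory networks

Write $[x^j]$ for the coefficient of $x^j$. Let $q_1=1$ and, for $j\ge2$,

$$(1-s^j)(1-s^{j-1})\,q_j=s^{j-1}\sum_{i=1}^{j-1}(1-s^i)\,q_i\;[x^{j-i}]\,\varphi\Big(\sum_{l\ge1}q_lx^l\Big).\tag{9}$$

The right-hand side involves only $q_1,\ldots,q_{j-1}$. For instance, $q_2=s\beta_1/(1-s^2)$.

**Theorem 3 (Hidden blocks)** *Under Assumption 2, $W$ is equivalent to a multi-memory network if and only if $q_j\ge0$ for all $j$. In that case there is a unique $\gamma>0$ with $\sum_jq_j\gamma^j=1$, and the equivalent multi-memory networks are exactly those with*

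$$\pi=\sum_{j\ge1}p_j\,\delta_{\sigma^{2j}},\qquad p_j\equiv q_j\gamma^j .$$

*That is, a proportion $p_j$ of the nodes lies in blocks of radius $\sigma^j$. These proportions decay at least geometrically.*

**Proof 3** Put $\Delta(x)=A(x)-A(sx)$. By (5), the identity

$$A(x)=A(sx)+s^{-1}\Delta(sx)\,\varphi(A(sx))\tag{10}$$

holds at $x=s^k$ for all large $k$, and hence near zero. Comparing coefficients, and noting that (10) is invariant under rescaling of $x$, we find $A(x)=\sum_jp_jx^j$ with $p_j=q_j\gamma^j$ and $\gamma=A'(0)>0$.

Suppose first that all $q_j\ge0$. We claim, by downward induction on $k\ge0$, that this series has radius of convergence larger than $s^k$ and that $A(s^l)=a_l$ for all $l\ge k$. This holds for large $k$ by Theorem 2.

Assume it for $k+1$. For $0\le x\le s^k$ we have $0\le A(sx)\le a_{k+1}<a^*$. So the right-hand side of (10) continues $A$ analytically along $[0,s^k]$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. The radius therefore exceeds $s^k$. Then (10) and (5) give $A(s^k)=a_{k+1}+D_k=a_k$, which proves the claim.

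At $k=0$ we obtain $\sum_jp_j=1$, the geometric decay of $p_j$, and $a_l=\int t^l\pi(dt)$ for all $l$. Hence $D_l=D_l^\pi$. A network with this $\pi$ is obtained by taking blocks of sizes $\lfloor p_jn\rfloor$ for $j\le\sqrt n$, and adding the remaining nodes to the first block.

Conversely, suppose that $D_k=D_k^{\pi'}$ for all $k$, where $\pi'$ is any probability measure on $[0,1]$. Then $a_k=\int t^k\pi'(dt)$. For large $k_0$, the finite signed measures

$$t^{k_0}\pi'(dt)\qquad\text{and}\qquad\sum_jp_js^{jk_0}\delta_{s^j}$$

on $[0,1]$ have the same moments, so they are equal. Thus all $p_j\ge0$. By the first part, $\pi'$ and $\pi$ then have the same moments, and $\pi'=\pi$. ∎

The radii are quantized for the same reason as the spectrum of a branching process [17]: both arise from iterating an analytic map near an attracting fixed point. We next determine how the criterion depends on the singular values.

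**Theorem 4 (Role of the singular values)** *Let Assumption 2 hold.*

1. *An equivalent multi-memory network exists at every gain if and only if $\beta_j\ge0$ for all $j$. In that case all $p_j$ are positive, unless $\mu=\delta_1$. If some $\beta_j<0$, there is no such network at any sufficiently small gain.*
2. *Suppose that $\mu\ne\delta_1$, that $t_-\equiv\min\operatorname{supp}\mu>0$, and that $\int(t-t_-)^{-1}\mu(dt)=\infty$. Then there is no equivalent multi-memory network at any gain.*
3. *Fix $\sigma$. As $\mu$ varies, the sets $\{j:p_j>0\}$ that occur in Theorem 3 are exactly $\{1\}$ and the sets of positive integers containing both $1$ and $2$.*

**Proof 4** *Item 1.* If all $\beta_j\ge0$, then (9) gives $q_j\ge0$ by induction. If also $\beta_1>0$, the term $i=j-1$ makes $q_j$ positive.

For the converse, fix $j$ and let $s\downarrow0$. By induction $q_i=O(s)$ for $2\le i<j$, so (9) gives

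$$q_j=s^{j-1}\big(\beta_{j-1}+O(s)\big).$$

A negative $\beta_{j-1}$ thus makes $q_j$ negative for all small $s$.

*Item 2.* Let $\zeta$ in (4) range over $(-t_-,\infty)$. By hypothesis $a$ then decreases from $+\infty$ to $0$, with nonzero derivative. So the last expression in (4) extends $\varphi$ analytically to $[0,\infty)$. Since

$$a\big(1-t_-\varphi(a)\big)=\int\frac{t-t_-}{t+\zeta}\,\mu(dt)\in[0,1],$$

we have

$$0\le\frac1{t_-}-\varphi(a)\le\frac1{t_-a},\qquad a>0.\tag{11}$$

Suppose that all $p_j\ge0$. If $A$ had a finite radius of convergence, (10) would continue it past that radius along the positive axis, contradicting Pringsheim's theorem. So $A$ is entire, and

$$\varphi(A(x))=\frac{s\,\Delta(x/s)}{\Delta(x)},\qquad x>0.\tag{12}$$

Since $\varphi$ is bounded, $\Delta$ grows at most polynomially on the positive axis. Its coefficients $d_j=(1-s^j)p_j$ are nonnegative, so $\Delta$ and $A$ are polynomials, of some degree $N$. We have $N\ge2$ because $q_2>0$.

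Letting $x\to\infty$ in (11) and (12) gives $1/t_-=s^{1-N}$. Consequently

$$\frac1{t_-}-\varphi(A(x))=\frac{\sum_{j\le N}d_j(s^{1-N}-s^{1-j})x^j}{\Delta(x)}\ge\frac{d_1(s^{1-N}-1)\,x}{\Delta(x)} .$$

The last expression is of exact order $x^{1-N}$, whereas (11) bounds the first by $O(x^{-N})$. This is a contradiction.

*Item 3.* If $\mu=\delta_1$, then $\varphi\equiv1$ and only $p_1$ is nonzero. Otherwise $q_2>0$. It remains to realize a given set $\mathcal J\supset\{1,2\}$.

Put $\tilde A(x)=\sum_{j\in\mathcal J}x^j$ and $\tilde\Delta(x)=\tilde A(x)-\tilde A(sx)$. Define $\Phi$ near zero by

$$\Phi(\tilde A(x))=s\tilde\Delta(x/s)/\tilde\Delta(x).$$

Then $\Phi(0)=1$ and $\Phi'(0)=(1-s^2)/s>0$. For $\varphi(a)=\Phi(\lambda a)$, the function $\tilde A(\lambda x)/\lambda$ solves (10). This gives $q_j=\lambda^{j-1}$ on $\mathcal J$ and $q_j=0$ elsewhere. We need only show that this $\varphi$ comes from a law $\mu$ when $\lambda>0$ is small.

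The generating series $\sum_j\kappa_jz^j$ of the free cumulants is the compositional inverse of $z\varphi(-z)$ [18]. Hence $\kappa_j=\lambda^{j-1}k_j$, with $k_1=1$, $k_2=\Phi'(0)$ and $|k_j|\le C^j$. After centering and dividing by $\sqrt{\lambda k_2}$, the corresponding R-transform is $z+O(\sqrt\lambda)$, uniformly on $|z|<2$.

By a theorem of Bercovici and Voiculescu [19], an analytic function on this disc that is real on the real axis and uniformly close enough to $z$ is the R-transform of a probability measure. The moment–cumulant formula bounds the support of this measure independently of $\lambda$. Undoing the normalization gives a law $\mu$ of mean one, supported within $O(\sqrt\lambda)$ of $1$. ∎

All three possible behaviors therefore occur.

- *Equivalence at every gain.* Item 1 covers Gaussian matrices, for which $\varphi(a)=1/(1-a)$. It covers normalized sums of $d$ independent Haar matrices, for which $\varphi(a)=(1-a/d)/(1-a)$ [13]. Since $\varphi$ is multiplicative, it also covers products of independent matrices of these kinds.
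- *Equivalence at no gain.* Item 2 covers every law $\mu\ne\delta_1$ with finitely many atoms, all positive. It also covers singular values that are uniform on an interval bounded away from zero.
- *Dependence on the gain.* If $\mathcal J$ in Item 3 omits some integer, the law constructed there has a negative $\beta_j$ by Item 1. It has an equivalent at the chosen gain, and none at small gains.

In the opposite direction, a multi-memory network is equivalent to no invariant one unless its radii are powers of the largest. This excludes, for instance, the design with radii $0.99$, $0.9$ and $0.5$ displayed in [6].

For the most common choice of $W$, substituting $\varphi(a)=1/(1-a)$ in (5) and (10) gives the following.

**Corollary 2 (Gaussian $W$)** *Let $W$ have independent $\mathcal N(0,\sigma^2/n)$ entries, with $0<\sigma<1$. Then*

$$D_{k+1}=\sigma^2D_k\,(D_0+\cdots+D_k).$$

*The network is equivalent to disjoint rings with weights $\sigma^j$, $j\ge1$, in the positive proportions $p_j=q_j\gamma^j$, where $q_1=1$ and*

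$$(1-s^j)(1-s^{j-1})\,q_j=\sum_{i=1}^{j-1}(1-s^i)\,s^{j-i}q_iq_{j-i}.$$

At $\sigma^2=1/2$, the first proportions are approximately $0.58$, $0.23$, $0.10$, $0.05$ and $0.02$. Keeping the eigenvalues of $W$ and making its eigenvectors orthogonal would give a different memory curve, namely (3) with $\pi$ uniform on $[0,\sigma^2]$.

### 2.4. Networks with no equivalent

When the criterion fails, the dense network does something that no choice of blocks can match.

**Theorem 5 (Strict advantage)** *Let Assumption 2 hold, with some $q_j<0$, and fix $\eta>0$ and $c\in[0,1)$. There exist $K$ and $\epsilon>0$ with the following property. For a white input and the target*

$$r_t=\sum_{k<K}(\eta^2+D_k)\,u_{t-k},$$

*the limiting training error of every multi-memory network exceeds that of $W$ by at least $\epsilon$.*

**Proof 5** By Proof 3, no probability measure $\pi$ on $[0,1]$ satisfies $D^\pi_k=D_k$ for all $k$. These measures form a weakly compact set, on which each $D_k^\pi$ is continuous. So there are $K_0$ and $\kappa>0$ such that

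$$\sum_{k<K_0}(D_k-D_k^\pi)^2\ge\kappa\quad\text{for all }\pi .$$

Choose $K\ge K_0$ with $a_K\le\kappa/(2+2\eta^2)$. By (2), the difference of the limiting errors is $(1-c)\eta^2$ times

$$\sum_{k<K}(D_k-D_k^\pi)+\sum_{k<K}\frac{(D_k-D_k^\pi)^2}{\eta^2+D_k^\pi}\ \ge\ -a_K+\frac{\kappa}{1+\eta^2}\ \ge\ \frac{\kappa}{2+2\eta^2}.\qquad∎$$

## 3. CONCLUDING REMARKS

Theorems 3 and 5 form a dichotomy. An invariant network either has an exact multi-memory counterpart, with uniquely determined radii and proportions, or outperforms all multi-memory networks on one task. In the first case the cost of a state update can be reduced from $n^2$ to $O(n)$ with no change in the limiting training error.

For long training sequences, the comparison extends to all normal matrices, undirected graphs included. When $c=0$, Step 2 of Proof 1 gives $\mathcal R=o(1)$ without using Item 3. Theorem 1 then holds with $D$ replaced by the full limiting matrix $\mathcal D$ of the traces in that item.

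Consider a normal connectivity with a limiting spectral law and with spectral radius bounded away from one. Its diagonal entries $\mathcal D_{kk}$ are given by (3), with $\pi$ the law of the squared eigenvalue moduli. Its limiting error on the pure delay $k$, for a white input, is

$$\big[(I+\eta^{-2}\mathcal D)^{-1}\big]_{kk}\ge\frac{\eta^2}{\eta^2+D_k^\pi}.$$

By Proof 5, an invariant network with some $q_j<0$ therefore beats every such normal network on the sum of the first $K$ delay errors, weighted by $(\eta^2+D_k)^2$.

Two questions are left open. Outside Items 1 and 2 of Theorem 4, we describe the gains that admit an equivalent only through the inequalities $q_j\ge0$, and a more explicit description would be welcome. We also do not know whether any comparable block structure survives a non-linear activation function.
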